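# Isotonic Value Iteration: The Exact Trade-off Between Speed and Robustness in Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-aware Kullback-Leibler (KL) regularization gives less weight to inaccurate Bellman backups, in order to balance convergence speed against robustness. It has not been known what the best possible balance is when accuracy varies over time. We determine it exactly. Given any monotone norm that bounds weighted sums of the errors, we compute the smallest worst-case policy loss that any algorithm can guarantee, for every discount factor and every number of iterations. For weighted $\ell_p$ norms, which cover adversarial errors, square-root cancellation and corruption budgets, this loss is attained online with one backup per iteration. The algorithm, Isotonic Value Iteration (IVI), averages backups within blocks chosen by isotonic regression. For adversarial errors the minimax loss has a closed probabilistic form, and it does not change when the sequence of error levels is reversed. On some error sequences IVI contracts geometrically, while dynamic KL regularization makes no progress under any choice of coefficients.

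## 1 Introduction

Error propagation analysis asks how inexact Bellman backups affect the final policy. With errors of size $b$, approximate value iteration can lose order $b/(1-\gamma)^2$ (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). KL regularization replaces the individual errors by their average and removes one factor of the horizon, but its guarantee decays slowly (Azar et al., 2012; Vieillard et al., 2020).

Kitamura et al. (2021) observed that uniform averaging is wasteful when some backups are much more accurate than others. They bounded the loss of a time-varying KL coefficient by the norm of a *weighted* sum of errors. Their algorithm, Geometric Value Iteration (GVI), raises the coefficient after a large error. Their work leads to a basic question. **Given what is known about weighted sums of the errors, how small a loss can be guaranteed after $K$ backups, and by which algorithm?**

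We answer this question with an equality. The minimax loss is the output of an explicit recursion (Theorem 2). The lower bound holds for all randomized algorithms, with no span condition and with any finite number of parallel backups. The answer is especially simple when the $k$-th error has max-norm at most $b_k$:

$$
\text{minimax loss}=\frac{\mathbb E\,\gamma^{N+1}}{1-\gamma}.
$$

Here $U_1,U_2,\dots$ are independent and uniform on $[0,1]$, and $N$ is the length of the longest subsequence $k_1<\dots<k_N\le K$ with $2(1-\gamma)b_{k_i}/\gamma<U_i$ for all $i$. In this sense, any sequence of inexact backups is worth a random number $N$ of exact value iteration steps.

Section 2 defines the model. Section 3 shows why tuning a KL coefficient is not enough and states the minimax theorem. Section 4 presents the optimal algorithm, and Section 5 works out examples. Sections 6 and 7 discuss earlier work and conclude. The main proofs are in the appendices.

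## 2 Background and Notations

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$.

The value $v_\pi$ is the fixed point of $T_\pi v=\langle\pi,r+\gamma Pv\rangle$, and $v_*$ is the optimal value. The *loss* of $\pi$ is $\|v_*-v_\pi\|_\infty$. Inequalities between vectors are entrywise, and scalars stand for constant vectors when needed.

**Dynamic KL regularization.** Starting from $q_0=0$ and a uniform $\pi_0$, the scheme underlying GVI iterates

$$
\pi_{k+1}\propto\pi_k e^{q_k/\lambda_k},\qquad
q_{k+1}=r+\gamma P\big(\langle\pi_{k+1},q_k\rangle-\lambda_k\mathrm{KL}(\pi_{k+1}\|\pi_k)\big)+\epsilon_{k+1}. \tag{1}
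$$

Its policy is a softmax of $\sum_j q_j/\lambda_j$. In the bound of Kitamura et al. (2021, Theorem 2), the errors enter through the weighted average $\|\sum_j\epsilon_j/\lambda_j\|_\infty\big/\sum_j1/\lambda_j$.

**General algorithms.** An algorithm knows $\mathcal S,\mathcal A,r,\gamma$, but not $P$. At iteration $k=1,\dots,K$ it chooses a query $y_k\in[0,H]^{\mathcal S}$ and receives

$$
q_k=r+\gamma Py_k+\epsilon_k. \tag{2}
$$

It then outputs a possibly stochastic policy. It may use randomness and unlimited computation. Some bound on $y_k$ is necessary, since otherwise the errors could be scaled away. Allowing a different interval only rescales the errors, because $r$ is known and $P\mathbf 1=\mathbf 1$.

**Errors.** Let $\phi$ be a norm on $\mathbb R^K$ that is *monotone*: $|w|\le|w'|$ implies $\phi(w)\le\phi(w')$. Its dual norm $\phi^*$ is then monotone too. Shorter vectors are padded with zeros. The errors are *admissible* if

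$$
\Big\|\sum_{k}w_k\epsilon_k\Big\|_\infty\le\phi(w)\quad\text{for all }w\in\mathbb R^K. \tag{3}
$$

Equivalently, $\phi^*\big(\epsilon_1(s,a),\dots,\epsilon_K(s,a)\big)\le1$ for every $(s,a)$.

The main examples are given by *levels* $b_1,\dots,b_K>0$ and an exponent $p\in[1,\infty]$ with conjugate $p'$:

$$
\phi_p(w)=\|(b_kw_k)_k\|_p,\qquad \phi_p^*(e)=\|(e_k/b_k)_k\|_{p'} .
$$

- For $p=1$, condition (3) is the classical assumption $\|\epsilon_k\|_\infty\le b_k$.
- For $p=2$, it says that weighted sums cancel at the rate given by Azuma's inequality.
- For $p=\infty$, it is a corruption budget $\sum_k|\epsilon_k(s,a)|/b_k\le1$.

Sums of such norms describe mixtures, such as bias plus noise. We write $\delta_k=2b_k/(\gamma H)$ for the normalized levels.

**Minimax loss.** We also allow $M$ parallel *streams*. Each stream makes one query per iteration and has its own admissible error sequence. Queries may depend on all answers from earlier iterations. Define

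$$
\mathcal L_M(\phi)=\inf_{\text{algorithms}}\ \sup_{\text{MDPs, errors}}\ \mathbb E\,\|v_*-v_\pi\|_\infty .
$$

The algorithm knows $\phi$. The supremum ranges over all finite MDPs with discount $\gamma$, and over all rules that generate admissible errors from the MDP and the queries made so far.

## 3 The Minimax Loss under Time-Varying Errors

Suppose that one backup in every $L$ is exact and the others have bounded errors. An error-aware method should profit from the exact ones. Scheme (1) can fail to do so, because the coefficient protects the policy but leaves the bootstrapped value exposed.

**Proposition 1.** *Let $L\ge2$ and $0<b\le2$. There are a three-state MDP and errors with $\|\epsilon_k\|_\infty\le b$, and with $\epsilon_k=0$ whenever $L$ divides $k$, such that every policy produced by (1) has loss $\gamma Hb/4$, for all coefficients $\lambda_k>0$.*

*Proof.* See Appendix C.

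We therefore optimize over all algorithms. For $1\le k\le K$ let

$$
\mathcal F_k=\Big\{F\in\mathbb R^k:\ 0\le F_1\le\dots\le F_k\le1,\ \ \phi^*(F)\le\tfrac{2}{\gamma H}\Big\}.
$$

Set $W_0=H$ and $u_0=0$, and define recursively

$$
W_{k+1}=\gamma W_k+u_k,\qquad x_{k+1}=W_k-W_{k+1},\qquad u_k=\gamma\max_{F\in\mathcal F_k}\sum_{j=1}^kF_jx_j. \tag{4}
$$

We also write $X_k=x_1+\dots+x_k=H-W_k$.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $K\ge1$, and let $\phi$ be a monotone norm on $\mathbb R^K$.*

- *(a) $\mathcal L_M(\phi)\ge W_{K+1}$ for every $M\ge1$.*
- *(b) If $\phi=\phi_p$, for any $p\in[1,\infty]$ and any levels, then $\mathcal L_1(\phi)=W_{K+1}$.*
- *(c) For every $\phi$ and every $M\ge K$, $\mathcal L_M(\phi)=W_{K+1}$.*

*The upper bounds are attained by deterministic algorithms that output deterministic stationary policies.*

*Proof.* See Appendix A for (b) and (c), and Appendix B for (a).

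Recursion (4) has two readings. For the algorithm, $x_j$ is the largest step taken at iteration $j$, and $u_k$ is the remaining uncertainty about the backup of its current value. Step $j$ can only be measured at iterations $j,\dots,k$, which is where the order constraint in $\mathcal F_k$ comes from.

For the adversary, $F$ is the distribution function of a random jump along a chain that leads to a reward. The norm constraint says that the jump can be hidden in the errors.

For adversarial errors the recursion can be solved.

**Theorem 3.** *Let $\phi=\phi_1$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $N$ be the largest $n\ge0$ for which there are $1\le k_1<\dots<k_n\le K$ with $\delta_{k_i}<U_i$ for all $i\le n$. Then*

$$
\mathcal L_1(\phi)=H\,\mathbb E\,\gamma^{N+1}=\sum_{n\ge1}\gamma^n\Pr(N<n).
$$

*The levels $(b_1,\dots,b_K)$ and $(b_K,\dots,b_1)$ have the same minimax loss.*

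*Proof.* See Appendix C.

Classical bounds discount the $k$-th error by $\gamma^{K-k}$, which suggests saving accuracy for the last iterations (Farahmand et al., 2010). Theorem 3 shows that, in this model, the asymmetry is due to the algorithms being analyzed. An optimal algorithm gains as much from early accuracy as from late accuracy.

## 4 Isotonic Value Iteration

This section gives the algorithm for Theorem 2(b). It maintains a value $V_k$, a policy $\pi_k$, and a lower estimate $Q_k$ of $r+\gamma PV_k$.

**Policy and value update.** Start with $V_0=0$, $Q_0=r$ and any deterministic $\pi_0$. We use the monotone update of Sidford et al. (2018), truncated as in Jin et al. (2024), with the truncation level given by (4):

$$
\begin{aligned}
V_{k+1}(s)&=\min\Big\{\max\big\{V_k(s),\ \max_aQ_k(s,a)\big\},\ V_k(s)+x_{k+1}\Big\},\\
\pi_{k+1}(s)&=\begin{cases}\arg\max_aQ_k(s,a)&\text{if }\max_aQ_k(s,a)>V_k(s),\\ \pi_k(s)&\text{otherwise.}\end{cases}
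\end{aligned} \tag{5}
$$

**Weights.** The algorithm writes $V_k$ as a weighted sum of its queries. The weights $w^k\in\mathbb R^k$ are defined as follows.

For $p>1$, put $\eta_i=b_i^{-p'}$ and $Z_j=\eta_1+\dots+\eta_j$. Let $m_i^k$ be the slope on $[Z_{i-1},Z_i]$ of the greatest convex minorant of the points $(Z_j,X_j)$, $0\le j\le k$. This is the isotonic regression of $(x_i/\eta_i)_i$ with weights $\eta_i$, and it obeys the standard max–min formula (Robertson et al., 1988, Chapter 1). We set

$$
w_i^k=\eta_im_i^k,\qquad m_i^k=\max_{0\le j<i}\ \min_{i\le l\le k}\ \frac{X_l-X_j}{Z_l-Z_j}. \tag{6}
$$

A maximal run of indices with equal slope is called a *pool*.

For $p=1$, assign each $x_j$ to the last index $i\in\{j,\dots,k\}$ that minimizes $b_i$ on that range. Let $w_i^k$ be the total assigned to $i$.

**Query and estimate.** The query at iteration $k$ is

$$
y_k=\frac{1}{w_k^k}\Big(HV_k-\sum_{i<k}w_i^ky_i\Big), \tag{7}
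$$

with $y_k=0$ if $w_k^k=0$. For $z\in\mathbb R_+^k$ define

$$
c_k(z)=\gamma\Big(X_k-\sum_iz_i\Big)+\frac2H\phi(z),\qquad
Q(z)=r+\frac1H\Big(\sum_{i\le k}z_i(q_i-r)-\phi(z)\Big). \tag{8}
$$

Let $z^k$ minimize $c_k$ over $0\le z\le w^k$, and take $Q_k=Q(z^k)$. This minimization matters only for very large errors. If all $\delta_i\le1$, the triangle inequality shows that $z^k=w^k$ is a minimizer.

> **Algorithm 1: Isotonic Value Iteration**
>
> 1. Set $V_0=0$, $Q_0=r$ and $x_1=1$. Compute $V_1,\pi_1$ by (5).
> 2. For $k=1,2,\dots$:
>    - Receive $b_k$. Compute $w^k$, $z^k$, $W_{k+1}$ and $x_{k+1}$.
>    - Submit the query (7) and receive $q_k$.
>    - Set $Q_k=Q(z^k)$. Compute $V_{k+1},\pi_{k+1}$ by (5).

**Theorem 4.** *The queries of IVI lie in $[0,H]^{\mathcal S}$, whatever the errors are. If*

$$
\Big\|\sum_{i\le k}z_i^k\epsilon_i\Big\|_\infty\le\phi_p(z^k)\qquad\text{for }k=1,\dots,K, \tag{9}
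$$

*then $\|v_*-v_{\pi_{k+1}}\|_\infty\le W_{k+1}$ for every $k\le K$.*

*Proof.* See Appendix A.

IVI uses neither $K$ nor future levels, so one run is minimax optimal after every iteration. A single backup per iteration suffices because the weight of a past query never increases. The weight removed from old queries is carried by the new one.

Within a pool, the backups are weighted as they would be by KL coefficients $\lambda_i\propto b_i^{p'}$. This gives inverse-variance weighting for $p=2$, and the linear rule of GVI has the exponent of $p=\infty$. Unlike a KL schedule, IVI also revises the relative weights of past backups when pools merge.

Condition (9) involves only $K$ deterministic weight vectors, so it also covers random errors.

**Corollary 5.** *Suppose that, given the past, each entry of $\epsilon_k$ satisfies $\mathbb E\,e^{t\epsilon_k(s,a)}\le e^{t^2\sigma_k^2/2}$ for all real $t$, where the $\sigma_k>0$ are deterministic. For $\alpha\in(0,1)$, run IVI with $p=2$ and $b_k=\sigma_k\sqrt{2\ln(2K|\mathcal S||\mathcal A|/\alpha)}$. With probability at least $1-\alpha$, the loss of $\pi_{k+1}$ is at most $W_{k+1}$ for all $k\le K$.*

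*Proof.* By the Azuma–Hoeffding inequality, each of the $K|\mathcal S||\mathcal A|$ scalar conditions in (9) fails with probability at most $\alpha/(K|\mathcal S||\mathcal A|)$. ∎

## 5 Examples

The formulas in this section are proved in Appendix C.

**Occasional accurate backups.** Take $p=1$ and $K=mL$. Let $b_k=b'$ when $L$ divides $k$, and let $b_k=b\le\gamma H/2$ otherwise. With $\beta=\gamma-2b(1-\gamma)$,

$$
\gamma H\rho^m\le\mathcal L_1(\phi_1)\le\gamma H\rho^m+2Hb',\qquad \rho=\frac{2b+\beta^L}{1+2b}. \tag{10}
$$

The large level $b$ affects the rate but creates no error floor. If $L=\lceil H\rceil$ and $b\le1/4$, then $\rho<0.6$. One accurate backup per horizon therefore preserves the rate of exact value iteration up to a constant factor in the exponent, down to the floor $2Hb'$.

Both kinds of backup are needed. By Theorem 2(a), an algorithm that discards the inaccurate ones has worst-case loss at least $\gamma^{m+1}H$. For $\gamma=0.99$, $L=100$, $b=1/4$ and $K=2000$, the bounds evaluate as follows.

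| Method | Worst-case loss |
|---|---|
| Any algorithm using only the accurate backups | at least $80$ |
| Scheme (1) with any coefficients | at least $6.18$ |
| IVI | at most $5\times10^{-5}+200\,b'$ |

**Constant levels.** If $b_k=b$ for all $k$, put $f_k=\min\{1,\ 2bk^{1/p-1}/(\gamma H)\}$. For every $p$,

$$
\mathcal L_1(\phi_p)=H-\sum_{n=0}^K\gamma^n\prod_{k=K-n+1}^K(1-f_k). \tag{11}
$$

For $p=1$ and $b\le\gamma H/2$ this equals $H(2b+\beta^{K+1})/(1+2b)$. Its limit as $K\to\infty$ has the same form as the tight simulation lemma of Lobel and Parr (2024).

## 6 Related Work and Discussion

Error averaging through regularization was developed by Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020). The closest work is Kitamura et al. (2021), whose weighted error sum motivates condition (3). These papers give upper bounds for particular schemes. The tightness results of Scherrer and Lesner (2012) and Lesner and Scherrer (2015) also concern particular schemes, at a constant error level. The lower bounds of Goyal and Grand-Clément (2023), Lee and Ryu (2023) and Zurek and Chen (2025) concern exact backups under a span condition. In convex optimization, Van Dessel and Glineur (2023) optimize accuracy schedules for given methods. We know of no earlier minimax characterization for arbitrary error schedules in MDPs.

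Several of our tools are borrowed. Monotone underestimation and backups of differences come from Sidford et al. (2018). Jin et al. (2024) introduced the truncation of value increments. Computing rescaled corrections at low accuracy is the principle of iterative refinement (Carson and Higham, 2018), and tolerance of late errors is known for Krylov methods (Simoncini and Szyld, 2003). Random instances that reveal one layer per round are standard in oracle complexity (Nemirovski, 1994). What is new here is recursion (4), the isotonic weights that attain it, and the hard instances that match it exactly.

Sample complexity with a generative model is a different problem, in which algorithms can exploit variances and see individual transitions. Mirror descent methods are nearly optimal there for small target errors (Kozuno et al., 2022; Jia and Lan, 2026), and the plug-in method is optimal up to constants under nonadaptive sampling (Zurek and Chen, 2026). Corollary 5 does not improve those rates. Our lower bound for $p=2$ applies to algorithms that rely only on the cancellation property (3). It is not a lower bound for independent noise.

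The model has further limits. Rewards are known, and errors are measured in max-norm. The lower bound needs positive error levels and uses large state and action sets. IVI needs $b_k$ before the $k$-th backup, whereas GVI reacts afterwards. For $p=1$, parallel streams remove this difference: the query (7) takes at most $k$ values as $b_k$ varies, and all of them can be submitted. Finally, we have not determined the single-stream minimax loss for norms other than $\phi_p$.

## 7 Conclusion

We have computed the exact worst-case cost of inexact Bellman backups with time-varying accuracy, and given an online algorithm that attains it for all weighted $\ell_p$ error bounds. The result supports the idea behind error-aware regularization, that backups should be weighted by their accuracy. It also shows that a KL coefficient alone cannot reach the optimal trade-off. Estimating the error levels from data, and treating errors measured under a sampling distribution, remain open.

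## Appendix A: Proofs of the upper bounds

We first check that all $x_k$ are nonnegative. We have $x_1=1$. Suppose $x_k\ge0$. Deleting the last entry of a vector in $\mathcal F_k$ gives a vector in $\mathcal F_{k-1}$, so $u_k\le u_{k-1}+\gamma x_k$. This also holds for $k=1$, where $u_0=0$. Hence

$$
W_{k+1}\le\gamma(W_k+x_k)+u_{k-1}=W_k,
$$

and $x_{k+1}\ge0$. Also $u_k\ge0$, so $W_k\ge0$. For any choice of the estimates, update (5) now gives

$$
0\le V_k-V_{k-1}\le x_k. \tag{12}
$$

**Lemma 6.** *If $0\le r+\gamma PV_k-Q_k\le u_k$ for $k=0,\dots,K$, then $v_*-W_k\le V_k\le v_{\pi_k}$ for $k=0,\dots,K+1$.*

*Proof.* We prove by induction that $V_k\ge v_*-W_k$ and $V_k\le T_{\pi_k}V_k$. Iterating the monotone contraction $T_{\pi_k}$ then gives $V_k\le v_{\pi_k}$. Both claims hold for $k=0$.

For the first claim,

$$
\max_aQ_k\ge\max_a(r+\gamma PV_k)-u_k\ge v_*-\gamma W_k-u_k=v_*-W_{k+1}.
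$$

Moreover $V_k+x_{k+1}\ge v_*-W_{k+1}$. So both arguments of the minimum in (5) are at least $v_*-W_{k+1}$.

For the second claim, fix $s$. If $\max_aQ_k(s,a)>V_k(s)$, then

$$
V_{k+1}(s)\le Q_k(s,\pi_{k+1}(s))\le T_{\pi_{k+1}}V_k(s).
$$

Otherwise the value and the action at $s$ are unchanged, and $V_{k+1}(s)\le T_{\pi_{k+1}}V_k(s)$ by induction. In both cases $V_k\le V_{k+1}$ finishes the proof. ∎

**Lemma 7.** *Let $z\in\mathbb R^k_+$ and $R=V_k-\frac1H\sum_iz_iy_i$. If $0\le R\le X_k-\sum_iz_i$ and $\|\sum_iz_i\epsilon_i\|_\infty\le\phi(z)$, then $0\le r+\gamma PV_k-Q(z)\le c_k(z)$.*

*Proof.* By (2) and (8),

$$
r+\gamma PV_k-Q(z)=\gamma PR+\frac1H\Big(\phi(z)-\sum_iz_i\epsilon_i\Big).
$$

The first term lies in $[0,\gamma(X_k-\sum_iz_i)]$, and the second lies in $[0,2\phi(z)/H]$. ∎

Let $\mathcal G_k=\{G\in\mathbb R_+^k:\phi^*(G)\le2/(\gamma H)\}$, which is compact and convex. By norm duality and monotonicity, every $z\in\mathbb R^k_+$ satisfies

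$$
c_k(z)=\gamma\max_{G\in\mathcal G_k}\Big[X_k-\sum_iz_i(1-G_i)\Big]. \tag{13}
$$

**Lemma 8.** *For $\phi=\phi_p$, the weights of Section 4 have the following properties.*

1. *$w^k\ge0$, and $\sum_{i\le j}w_i^k\le X_j$ for $j\le k$, with equality for $j=k$.*
2. *$w_i^k\le w_i^{k-1}$ for $i<k$.*
3. *$c_k(z^k)=u_k$.*

*Proof.* For $p>1$, the partial sums of $w^k$ are the values of the minorant, which passes through the first and last points. The slopes are nonnegative by (6). This gives property 1. Property 2 holds because the minimum in (6) ranges over a larger set as $k$ grows.

For $p=1$, each $x_j$ is assigned to an index $i\ge j$, which gives property 1. In passing from $k-1$ to $k$, each $x_j$ either keeps its index or moves to $k$, which gives property 2.

For property 3, apply the bilinear minimax theorem to (13):

$$
c_k(z^k)=\gamma\max_{G\in\mathcal G_k}\sum_iw_i^k\min\{1,G_i\}=\gamma\max_{F\in\mathcal D}\sum_iw_i^kF_i,\qquad \mathcal D=\mathcal G_k\cap[0,1]^k. \tag{14}
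$$

For nondecreasing $F$, summation by parts and property 1 give $\sum_iw_i^kF_i\ge\sum_ix_iF_i$. Since $\mathcal F_k\subseteq\mathcal D$, we get $c_k(z^k)\ge u_k$. It remains to prove the reverse inequality.

For $p=1$, the right side of (14) equals

$$
\gamma\sum_iw_i^k\min\{1,\delta_i\}=\gamma\sum_jx_j\min\{1,\delta_j,\dots,\delta_k\}.
$$

The coefficients of the $x_j$ form a vector in $\mathcal F_k$, so this is at most $u_k$.

For $p>1$, the norm constraint in $\mathcal D$ reads $\sum_i\eta_iF_i^{p'}\le(2/(\gamma H))^{p'}$. Among the maximizers in (14), choose $F$ that minimizes $\sum_i\eta_iF_i^2$.

Suppose that $m_i^k\le m_j^k$ but $F_i>F_j$. Replace both entries by their $\eta$-weighted mean $\bar F$. By convexity the vector stays in $\mathcal D$. The sum $\sum_lw_l^kF_l$ changes by $(m_j^k-m_i^k)\eta_j(\bar F-F_j)\ge0$, and $\sum_l\eta_lF_l^2$ strictly decreases. This contradicts the choice of $F$.

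Thus $m_i^k\le m_j^k$ implies $F_i\le F_j$. The slopes are nondecreasing, so $F\in\mathcal F_k$, and $F$ is constant on each pool. The minorant touches the data at both ends of a pool, so $w^k$ and $x$ have the same sum on each pool. Therefore $\gamma\sum_iw_i^kF_i=\gamma\sum_ix_iF_i\le u_k$. ∎

**Proof of Theorem 4 and the upper bound in Theorem 2(b).** We show by induction that $y_k\in[0,H]^{\mathcal S}$ and $HV_k=\sum_{i\le k}w_i^ky_i$. The identity holds for $k=0$. Given the claims for earlier indices, the numerator of (7) equals

$$
H(V_k-V_{k-1})+\sum_{i<k}(w_i^{k-1}-w_i^k)y_i .
$$

By (12) and Lemma 8, it is nonnegative and at most

$$
H\Big(x_k+X_{k-1}-\sum_{i<k}w_i^k\Big)=Hw_k^k .
$$

This proves both claims, including when $w_k^k=0$.

For $z=z^k$, the remainder in Lemma 7 is $R=\frac1H\sum_i(w_i^k-z_i^k)y_i$. It lies between $0$ and $X_k-\sum_iz_i^k$. Under (9), Lemmas 7 and 8 give $0\le r+\gamma PV_k-Q_k\le u_k$. The same holds trivially for $k=0$, so Lemma 6 proves Theorem 4. Admissible errors satisfy (9), so $\mathcal L_1(\phi_p)\le W_{K+1}$. ∎

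**Proof of the upper bound in Theorem 2(c).** We keep update (5) and use stream $k$ only to form $Q_k$.

Consider arrays $\theta_{ij}\ge0$, indexed by $1\le j\le i\le k$, with $\sum_i\theta_{ij}\le1$ for each $j$. Put $z_i(\theta)=\sum_{j\le i}\theta_{ij}x_j$. By (13) and the minimax theorem,

$$
\min_\theta c_k(z(\theta))=\gamma\max_{G\in\mathcal G_k}\sum_jx_j\min\{1,G_j,\dots,G_k\}\le u_k .
$$

The inequality holds because the coefficients of the $x_j$ are nondecreasing and bounded by $G$, so they form a vector in $\mathcal F_k$.

Fix a minimizer $\theta$ in advance and let $z=z(\theta)$. At iteration $i\le k$, stream $k$ submits

$$
y_i=\frac H{z_i}\sum_{j\le i}\theta_{ij}(V_j-V_{j-1}).
$$

It submits $0$ if $z_i=0$ or $i>k$. The values $V_1,\dots,V_i$ are available at that time, and $y_i\in[0,H]^{\mathcal S}$ by (12).

The remainder in Lemma 7 is $\sum_j(1-\sum_i\theta_{ij})(V_j-V_{j-1})$, which lies between $0$ and $X_k-\sum_iz_i$. Set $Q_k=Q(z)$, using the answers of stream $k$. Lemmas 7 and 6 give loss at most $W_{K+1}$. ∎

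## Appendix B: Proof of the lower bound

Fix an algorithm with $M$ streams and a number $\kappa\in(0,1/2)$. Take $|\mathcal A|=\lceil1/\kappa\rceil$ and $\tau=2\kappa/(\gamma H\phi^*(\mathbf 1))$. Choose an integer $n$ with $2MK^2e^{-n\tau^2/2}\le\kappa$.

**Jump distributions.** For $j=1,\dots,K+1$, let $F^j\in\mathcal F_{j-1}$ attain the maximum that defines $u_{j-1}$. The vector $F^1$ is empty. Put

$$
g_0^j=0,\qquad g_i^j=(1-\kappa)F_i^j\quad(1\le i<j),\qquad g_j^j=1.
$$

Then $\mu_j(i)=g_{i+1}^j-g_i^j$ is a probability distribution on $\{0,\dots,j-1\}$, and $\sum_{i<k}\mu_j(i)=g_k^j$ for $k\le j$.

**A random MDP.** The states form layers $0,\dots,K+1$, and every state-action pair has a sign.

- Layer $0$ has two absorbing states. One has sign $+$ and reward $1$. The other has sign $-$. All other rewards in the MDP are zero.
- Each of the layers $1,\dots,K$ consists of $n$ couples of states. In each couple, an independent fair coin gives one state the sign $+$ and the other the sign $-$.
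- In layers $0,\dots,K$, every action has the sign of its state.
- Layer $K+1$ is a single state $o$. An independent, uniformly random action $a_*$ has sign $+$ there, and the other actions have sign $-$.

From a pair of sign $\xi$ in layer $j\ge1$, the process draws $i\sim\mu_j$ and moves to a uniformly random state of sign $\xi$ in layer $i$. The data $\mathcal S,\mathcal A,r$ given to the algorithm do not depend on the random signs.

**Values.** Pairs of sign $-$ have value $0$. Pairs of sign $+$ in layer $j$ have value $\widetilde W_j$, where $\widetilde W_0=H$ and $\widetilde W_j=\gamma\sum_i\mu_j(i)\widetilde W_i$.

Let $\mu_j^0$ be the jump distribution for $\kappa=0$. Summation by parts and (4) give

$$
\gamma\sum_i\mu_j^0(i)W_i=\gamma W_{j-1}+\gamma\sum_{i=1}^{j-1}F_i^jx_i=W_j .
$$

Since $\mu_j\ge(1-\kappa)\mu_j^0$ entrywise, induction gives $\widetilde W_j\ge(1-\kappa)^jW_j$. Every policy therefore satisfies

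$$
\|v_*-v_\pi\|_\infty\ge(1-\kappa)^{K+1}W_{K+1}\big(1-\pi(a_*|o)\big). \tag{15}
$$

**A masked run.** For $y\in[0,H]^{\mathcal S}$ and $0\le i\le K$, let $\bar y(i)$ be the mean of $y$ on layer $i$. Let $\Delta_i(y)$ be half the difference between its means on the $+$ and $-$ states of that layer. Then $|\Delta_i(y)|\le H/2$. At a pair of sign $\xi$ in layer $j\ge1$, the exact backup is

$$
\gamma\sum_{i<j}\mu_j(i)\big(\bar y(i)+\xi\Delta_i(y)\big). \tag{16}
$$

In the *masked run*, each query of iteration $k$ is answered exactly on layers $0,\dots,k$. On layers $j>k$ it is answered by (16) with the $\Delta$ terms deleted.

By induction, the queries of iteration $k$ depend only on the algorithm's random seed and the signs of layers below $k$. The answers depend in addition only on the signs of layer $k$. In particular, the output is independent of $a_*$, so $\mathbb E\,\pi(a_*|o)=1/|\mathcal A|\le\kappa$.

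Call a query $y$ of iteration $k$ *bad* if $|\Delta_i(y)|>\tau H/2$ for some $i\in\{k,\dots,K\}$. In the masked run, $y$ is independent of the coins of each such layer. Given $y$, the quantity $\Delta_i(y)$ is a sum of $n$ independent centered terms, each at most $H/(2n)$ in absolute value. Hoeffding's inequality gives

$$
\Pr\big(|\Delta_i(y)|>\tau H/2\big)\le2e^{-n\tau^2/2}.
$$

There are $MK$ queries and at most $K$ such layers for each. So the masked run contains a bad query with probability at most $\kappa$.

**The actual errors.** The environment gives masked answers until the first iteration that contains a bad query. From that iteration on, it answers exactly.

Fix a stream and a pair in layer $j$. The error at iteration $k\ge j$ is zero. For $k<j$, split (16) into the terms $i<k$ and $i\ge k$. This gives

$$
|\epsilon_k(s,a)|\le\frac{\gamma H}2\big(g_k^j+\tau\big)=\frac{\gamma H}2\big((1-\kappa)F_k^j+\tau\big).
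$$

By monotonicity, the dual norm of this error sequence is at most

$$
\frac{\gamma H}2\big((1-\kappa)\phi^*(F^j)+\tau\phi^*(\mathbf 1)\big)\le(1-\kappa)+\kappa=1.
$$

The errors are therefore admissible on every run.

**Conclusion.** The actual run equals the masked run unless the latter contains a bad query. Hence $\mathbb E\,\pi(a_*|o)\le2\kappa$ in the actual run. By (15), some realization of the signs gives expected loss at least

$$
(1-2\kappa)(1-\kappa)^{K+1}W_{K+1}.
$$

Letting $\kappa\to0$ proves Theorem 2(a). Together with Appendix A, it also proves (b) and (c). ∎

## Appendix C: Proofs of the formulas and examples

**Proof of Proposition 1.** Take two actions and two absorbing states, with rewards $b/2$ and $0$. A third state has reward $0$, and its two actions lead to the two different absorbing states.

When $L\nmid k$, choose $\epsilon_k$ so that $q_k=0$. When $L\mid k$, take $\epsilon_k=0$. We show by induction that $q_k\in\{0,r\}$ and that all policies are uniform.

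Neither $0$ nor $r$ depends on the action. So if $q_{k-1}\in\{0,r\}$, the policy does not change and the KL term vanishes. The exact backup then has norm at most $b/2+\gamma b/2\le b$, which bounds the required error. If $L\mid k$, then $q_{k-1}=0$ and hence $q_k=r$. This completes the induction.

The uniform policy loses $\frac12\cdot\gamma Hb/2$ at the third state and nothing elsewhere. ∎

**Proof of Theorem 3.** For $p=1$, the set $\mathcal F_k$ has a largest element, $F_j=\min\{1,\delta_j,\dots,\delta_k\}$. It attains the maximum in (4), because $x\ge0$.

Let $I$ be the largest $i\le k$ with $\delta_i<U_1$, and let $I=0$ if there is none. Then $\Pr(I<j)=F_j$ for $1\le j\le k$. Summation by parts turns (4) into

$$
W_{k+1}=\gamma\,\mathbb E\,W_I .
$$

Let $N_k'$ be the largest $n$ for which there are $k\ge k_1>\dots>k_n\ge1$ with $\delta_{k_i}<U_i$ for all $i\le n$. If $I=0$, then $N_k'=0$. Otherwise a longest sequence can be taken to start at $I$, so given $I$, the variable $N_k'$ has the law of $1+N_{I-1}'$.

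Therefore the numbers $H\,\mathbb E\,\gamma^{N_k'+1}$ satisfy the same recursion as $W_{k+1}$, and they agree at $k=0$. This gives $W_{K+1}=H\,\mathbb E\,\gamma^{N_K'+1}$.

For each $n$, reversing $(U_1,\dots,U_n)$ preserves its law and exchanges the events $\{N\ge n\}$ and $\{N_K'\ge n\}$. So $N$ and $N_K'$ have the same law. This proves the first formula. It also proves the symmetry, since $N_K'$ is the variable $N$ for the reversed levels. The second formula follows from $H\gamma^{N+1}=\sum_{n>N}\gamma^n$. ∎

**Proof of (10).** Put $\delta=2b/(\gamma H)$ and $\delta'=2b'/(\gamma H)$. Then $\beta=\gamma(1-\delta)$ and $1-\beta=(1-\gamma)(1+2b)$.

Define $N^0$ like $N$, with $\delta'$ replaced by $0$. Then $N\le N^0$. The events $\{N\ge n\}$ and $\{N^0\ge n\}$ agree when $U_1,\dots,U_n>\delta'$. By Theorem 3,

$$
0\le\mathcal L_1(\phi_1)-H\,\mathbb E\,\gamma^{N^0+1}\le\sum_{n\ge1}\gamma^nn\delta'=2Hb' .
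$$

The count $N^0$ is attained by matching each $U_i$ to the earliest available index. Within a period, this matches consecutive indices until the period ends or some $U_i\le\delta$ occurs. Such a $U_i$ is matched to the last index of the period.

Thus $N^0$ is a sum of $m$ independent copies of a variable $C\le L$ with $\Pr(C>n)=(1-\delta)^n$ for $0\le n<L$. Finally,

$$
\mathbb E\,\gamma^C=1-(1-\gamma)\sum_{n=0}^{L-1}\beta^n=\rho .\qquad∎
$$

**Proof of (11).** Put $a_k=1/k+1-\gamma+\gamma f_k$. The sequence $ka_k$ is nondecreasing, since $kf_k$ is. We show by induction that $X_j/j$ is nonincreasing for $j\le k$ and that $a_kX_k\ge1$. Both claims hold for $k=1$, where $X_1=1$.

Assume them for $k$. Then $X_j\ge jX_k/k$ for all $j\le k$. For $F\in\mathcal F_k$, summation by parts and Hölder's inequality give

$$
\sum_jF_jx_j\le\frac{X_k}k\sum_jF_j\le f_kX_k .
$$

Equality holds for the constant vector $F=f_k$, which is feasible. So $u_k=\gamma f_kX_k$, and

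$$
X_{k+1}=1+\gamma(1-f_k)X_k=1+\Big(1+\frac1k-a_k\Big)X_k. \tag{17}
$$

Using $a_kX_k\ge1$ in (17) gives both

$$
X_{k+1}\le\frac{k+1}kX_k\qquad\text{and}\qquad X_{k+1}\ge\frac{k+1}{ka_k}\ge\frac1{a_{k+1}} .
$$

This completes the induction. Unrolling (17) and using $W_{K+1}=H-X_{K+1}$ gives (11). ∎
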